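\documentclass[letterpaper,onecolumn,12pt]{article}
\usepackage{amssymb,amsmath,hyperref,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\proof}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\punch}{\mathsf{punch}}
\newcommand{\reset}{\mathsf{reset}}

\title{\textbf{The Complexity of Constrained Output Feedback\\ in Fixed Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case cost of approximating optimal nonlinear output feedback for linear systems with box-bounded noise and symmetric polytopic constraints on states, controls, and sensor readings. Under stabilizability and detectability assumptions, and for bounded constraint sets, a hierarchy of finite linear programs yields a controller within $\varepsilon$ of the optimal constraint scaling. For a fixed plant, this takes time $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ times a polynomial in the size of the initial information set. Under the exponential time hypothesis, the power of $\varepsilon^{-1}$ cannot be lowered for all plants. Moreover, there is a single plant with finite impulse response for which the approximation problem is PSPACE-complete, the input being a polytopic information set and $1/\varepsilon$ in unary. If the plant is the input and $\varepsilon$ is written in binary, the problem is EXPSPACE-complete, even for zero initial state and fixed dimensions. In contrast, for a fixed plant, both the worst-case estimation error and the optimal state-feedback performance can be approximated in polynomial time.
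\end{abstract}

\section{Introduction}
A controller that observes a linear system through bounded noise knows only that the state lies in a certain information set. Controls translate this set but do not change its shape. In~\cite{Houska}, Houska develops this fact into an intrinsic separation principle, which splits the dual control problem for constrained linear systems into a learning problem and a convex robust control problem. That article approximates the latter by finite convex programs, and it closes by asking for a systematic way of trading their conservatism against their cost. Two questions lie behind this request.

\renewcommand{\theenumi}{\roman{enumi}}
\begin{enumerate}
\item Can finite convex programs approach the performance of the best output-feedback controller on an infinite horizon, with a certified error?
\item Does separation make output feedback about as cheap as estimation and state feedback, at least if the dimension of the plant is fixed?
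\end{enumerate}
\renewcommand{\theenumi}{\arabic{enumi}}

\noindent
For the problem of robust constraint satisfaction in Section~\ref{sec:setting}, the first answer is yes and the second is no, unless $\mathrm P=\mathrm{PSPACE}$. The obstruction is that the boundary of an information set can store the tape of a computation. The stored bits are large enough to affect performance at inverse polynomial accuracy.

\subsection{Literature Review}
Minimax control on information sets goes back to~\cite{Witsenhausen,BR}, and invariant families of such sets are studied in~\cite{AR}. For peak-to-peak disturbance rejection, optimal linear controllers can be approached by linear programming~\cite{DP}, but nonlinear controllers can perform better~\cite{Stoorvogel}. Shamma and Tu~\cite{ST} show that it suffices to combine a set-valued observer with a static map of the observed set. Computable designs typically restrict the controller, to affine laws as in~\cite{GK,BBN} or to polytopic templates as in~\cite{Houska}; see~\cite{HMV} for a survey of polyhedral methods. Scenario-tree linear programs for min-max state feedback appear in~\cite{KM}.

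Partial observation is known to increase the complexity of finite decision processes and games~\cite{PT,Reif}. There, the model grows with the instance and has no linear or convex structure. Earlier hardness results in control are surveyed in~\cite{BT}. Static output-feedback stabilization has recently been proved NP-hard~\cite{ACNT,Lofberg}, a result about a restricted class of controllers and growing dimensions. Piecewise affine maps can simulate Turing machines in fixed dimension~\cite{KCG}, but they keep the tape in the digits of the state. At accuracy $\varepsilon$, this gives only $O(\log\varepsilon^{-1})$ usable bits, whereas the information sets below hold a power of $\varepsilon^{-1}$ bits. We are not aware of an earlier completeness theorem for unrestricted output feedback of linear plants of fixed dimension.

Several tools are borrowed. The upper bound uses the Youla parameterization~\cite{Youla} and slowly varying partitions of unity, which are standard for band-dominated operators~\cite{RRS}. The lower bound uses games against nature~\cite{Papadimitriou}, Shamir's theorem~\cite{Shamir}, non-erasing tapes~\cite{Wang}, the paraboloid lifting of computational geometry~\cite{ES}, and the replacement of coin tosses by hedging~\cite{SV}.

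\subsection{Contribution}
The results fall into three groups. All of them concern the regular plants of Definition~\ref{def:regular}.

\medskip\noindent
\textbf{A Convergent Convex Method.} Two finite linear programs, with horizons $N$ and $2N$, determine the optimal infinite-horizon performance over all causal controllers up to an explicit error of order $1/N$. Their solutions define a controller with this accuracy.

\medskip\noindent
\textbf{Completeness in Fixed Dimension.} For one fixed plant, the online problem of assessing a given information set is PSPACE-complete at inverse polynomial accuracy. Computing the first input of a near-optimal controller is PSPACE-hard, too. The offline problem of assessing a given plant, with the accuracy in binary, is EXPSPACE-complete in fixed dimension. The latter problem is therefore intractable without any unproved hypothesis.

\medskip\noindent
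\textbf{The Tradeoff Between Conservatism and Complexity.} For every fixed plant, conservatism $\varepsilon$ is attainable at cost $\exp(\varepsilon^{-1-o(1)})$. Under the exponential time hypothesis, there is for every $\alpha<1$ a fixed plant for which no method has cost $\exp(O(\varepsilon^{-\alpha}))$. Both statements allow a polynomial factor in the size of the information set.

\subsection{Overview}
\begin{itemize}
\item Section~\ref{sec:setting} states the problem and treats estimation and state feedback.
\item Section~\ref{sec:upper} constructs the linear programs, see Theorem~\ref{thm:upper}.
\item Section~\ref{sec:memory} simulates machines by information sets, see Theorem~\ref{thm:sim}.
\item Section~\ref{sec:complexity} derives the complexity results, Theorems~\ref{thm:online}--\ref{thm:eth}.
\item Section~\ref{sec:conclusions} discusses their scope.
\end{itemize}

\subsection{Notation}
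The symbol $|\cdot|$ denotes the maximum norm and its induced matrix norm. The unit cube is the unit ball of this norm. For sequences indexed by $\mathbb N=\{0,1,\ldots\}$, we write
\[
(S*r)_k \defeq \sum_{t=0}^k S_{k-t}r_t
\qquad\text{and}\qquad
|S|_* \defeq \sum_{k\ge0}(1+k)|S_k| .
\]
Products and quotients with scalar sequences are taken pointwise. Polytopes are given by rational inequalities, and $\size(\cdot)$ is the binary encoding length. Complexity refers to the Turing model.

\section{Constrained Output Feedback}
\label{sec:setting}
This section defines the computational problem and shows that its two ingredients are easy when taken separately.

\subsection{Regular Plants}
We consider plants with rational coefficients of the form
\begin{align}
\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad
\eta_k=Cx_k+v_k,\qquad
z_k=Gx_k+Hu_k+Jv_k .
\end{align}
The noise $\xi_k=(w_k,v_k)$ satisfies $|\xi_k|\le1$. The initial state lies in a known nonempty convex polytope $X_0$, and coordinates are scaled such that $X_0$ is contained in the unit cube. The constraint is $|z_k|\le1$. Since $v_k=\eta_k-Cx_k$, it is a joint constraint on the state, the control, and the sensor reading.

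\begin{definition}
\label{def:regular}
The plant is called regular if $(G\ H)$ has full column rank and its data include rational gains $K,K',L$ for which $A+BK$, $A+EK'$, and $A-LC$ are Schur stable.
\end{definition}

\noindent
The rank condition says that the constraint bounds states and controls. If $A$ is Schur stable, all three gains can be zero.

\subsection{The Gap Problem}
A controller is an arbitrary sequence of maps $u_k=\mu_k(\eta_0,\ldots,\eta_k)$. Its \emph{level} is the supremum of $|z_k|$ over all times, all $x_0\in X_0$, and all admissible noise. The infimum of the levels of all controllers is denoted by $\gamma(X_0)$. Thus, $\gamma(X_0)$ is the optimal scaling of the constraint set.

\begin{definition}
Given a regular plant, a polytope $X_0$, and an integer $1/\varepsilon \geq 2$, the gap problem is to distinguish $\gamma(X_0)\le1$ from $\gamma(X_0)\ge1+\varepsilon$, provided that one of the two holds.
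\end{definition}

\noindent
A version of this problem is called complete for a class if it can be solved with the resources of that class and every language in the class reduces to it in polynomial time.

\subsection{Estimation and State Feedback}
The following facts use standard arguments and serve as a benchmark. The second is an instance of symbolic control, compare~\cite{Tabuada}.

\begin{proposition}
\label{prop:easy}
Let a regular plant be fixed.
\begin{enumerate}
\item The largest diameter of an information set at time $k$ does not depend on the controller. It can be computed in time $\poly(k,\size(X_0))$.
\item If $u_k$ may depend on $(x_t,v_t)_{t\le k}$, the optimal level can be computed up to $\varepsilon$ in time $\poly(1/\varepsilon,\size(X_0))$.
\end{enumerate}
\end{proposition}

\proof
Two trajectories with equal measurements receive equal controls, which cancel in their difference. Maximizing a coordinate of this difference is a linear program. This proves the first statement.

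For the second, let $h$ be the reciprocal of an integer. Consider the state-feedback game in which states $\hat x$, controls $\hat u$, and noise lie on grids of mesh $h$, successor states are rounded to the grid, and $\hat x_0$ is any grid point within distance $h$ of $X_0$. A strategy for either game can be run as an internal model in the other, with noise values differing by at most $h$ and controls coupled by $u-\hat u=K(x-\hat x)$ up to rounding. Here, a state-feedback controller recovers an admissible $w_k$ from $Ew_k$. As $A+BK$ is Schur stable, the states, and hence the optimal levels, differ by $O(h)$. These levels are bounded, so the rank condition confines $\hat x$ and $\hat u$ to a bounded set. Testing a level is then a finite safety game with $\poly(1/h)$ positions, and bisection completes the proof.
\qed

\section{A Convergent Hierarchy of Linear Programs}
\label{sec:upper}
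This section approximates $\gamma(X_0)$ by cutting the measurement signal into overlapping pieces of finite length and adding up the controls that are computed for these pieces.

\subsection{Control-Independent Measurements}
Introduce
\[
\hat x_{k+1}=A\hat x_k+Bu_k+Ly_k,\quad \hat x_0=0,\qquad
y_k=\eta_k-C\hat x_k,\qquad \nu_k=u_k-K\hat x_k .
\]
These relations can be solved recursively in both directions. Thus, controllers correspond one-to-one to causal maps from $y$ to $\nu$, and no generality is lost. The error $e=x-\hat x$ obeys
\[
e_{k+1}=(A-LC)e_k+Ew_k-Lv_k,\qquad y_k=Ce_k+v_k .
\]
Hence, $y$ does not depend on the controller, which is the form in which intrinsic separation is used here. We obtain
\begin{align}
\label{eq:io}
y=a(x_0)+P*\xi,\qquad z=b(x_0)+R*\xi+U*\nu,
\end{align}
where the kernels $P,R,U$ and the linear maps $a_k,b_k$ decay exponentially.

The kernel $P$ has an exponentially decaying causal right inverse $P^\dagger$. Indeed, given a sequence $r$, start from $e_0=0$ and choose $w_k=K'e_k$ and $v_k=r_k-Ce_k$. Then $y=r$ and $e_{k+1}=(A+EK')e_k-Lr_k$.

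We fix an integer $\kappa\ge2$ such that
\begin{align}
\label{eq:kappa}
|P|_*,|P^\dagger|_*,|R|_*,|U|_*\le\kappa,\qquad
|a_k|,|b_k|\le\frac{\kappa}{1+k},\qquad
|\nu_k|\le\kappa(1+|z_k|)
\end{align}
for all $k$ and all admissible trajectories. The last bound is available because $e$ is bounded, $\nu=u-Kx+Ke$, and $(G\ H)$ has a left inverse. Such a $\kappa$ can be computed in polynomial time. Namely, for a rational Schur matrix $S$, let $t$ be the trace of the solution of $Y-S^\top YS=I$; then $\|S^k\|_2^2\le t(1-1/t)^k$. In particular, $\kappa$ is at most exponential in a polynomial of the size of the plant.

\begin{proposition}
\label{prop:zero}
We have $\gamma(\{0\})\le\gamma(X_0)\le2\kappa$.
\end{proposition}

\proof
The second inequality follows by setting $\nu=0$. For the first, let $y\mapsto\nu(y)$ be a controller for $X_0$ and let $x^\circ\in X_0$. At zero initial state, use the controller
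$\frac12[\nu(a(x^\circ)+y)-\nu(a(x^\circ)-y)]$. By~\eqref{eq:io}, its output $z$ is half the difference of the original outputs for $(x^\circ,\xi)$ and $(x^\circ,-\xi)$.
\qed

\subsection{Window Programs}
For an integer $N\ge1$ and $j,k\in\mathbb N$, let
\[
\varphi^j_k\defeq\max\{0,\,1-|k-jN|/N\},\qquad
\psi^j_k\defeq\varphi^j_k+5\kappa^2/N .
\]
These sequences change by at most $1/N$ per step, and $\psi^j_k\le(1+k-t)\psi^j_t$ for $t\le k$. Consequently, if $|S|_*\le\kappa$ and $\phi\in\{\varphi^j,\psi^j\}$, then
\begin{align}
\label{eq:comm}
|\phi_k(S*r)_k-(S*(\phi r))_k|&\le\frac{\kappa}{N}\max_{t\le k}|r_t|,\\
\label{eq:weight}
|\psi^j_k\,(S*(r/\psi^j))_k|&\le\kappa\max_{t\le k}|r_t| .
\end{align}

We define two programs, indexed by $j\in\{0,1\}$. Put $X=X_0$ if $j=0$ and $X=\{0\}$ if $j=1$. A \emph{word} is a sequence $\hat y_{0:k}=(\hat y_0,\ldots,\hat y_k)$ of vectors with entries in $\mathbb Z/N$, where $k<(j+1)N$. A pair $(x,\xi)$ \emph{explains} this word if
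\[
x\in X,\qquad |\xi_t|\le\varphi^j_t,\qquad
|\hat y_t-a_t(x)-(P*\xi)_t|\le3\kappa/N\qquad\text{for all } t\le k .
\]
The letters of an explained word have norm at most $5\kappa$, so there are finitely many such words. Their prefixes are explained as well. Program $j$ has a scalar variable $g\ge0$ and a vector variable $\nu(\hat y_{0:k})$ for every explained word. It minimizes $g$ subject to
\begin{align}
\label{eq:lp1}
|\nu(\hat y_{0:k})|&\le4\kappa^2\psi^j_k,\\
\label{eq:lp2}
\Big|b_k(x)+(R*\xi)_k+\sum_{t=0}^kU_{k-t}\,\nu(\hat y_{0:t})\Big|&\le g\,\psi^j_k+15\kappa^3/N
\end{align}
for all explained words and all of their explanations.

This is a finite linear program. For each word, only the extreme values of the coordinates of $b_k(x)+(R*\xi)_k$ matter, and these are found beforehand by linear programs of polynomial size. Let $\Gamma_N$ be the larger of the two optimal values. Let $\Gamma_N'\ge\Gamma_N$ be the corresponding value if the entries of all $\nu(\hat y_{0:k})$ are restricted to $\mathbb Z/N$.

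\subsection{Convergence}

\begin{theorem}
\label{thm:upper}
For every regular plant, every $X_0$, and every $N\ge1$,
\[
\Gamma_N\ \le\ \Gamma_N'\ \le\ \gamma(X_0)\ \le\ \Gamma_N+53\kappa^5/N .
\]
Minimizers of the two programs define a controller whose level is at most $\Gamma_N+53\kappa^5/N$.
\end{theorem}

\proof
The first part turns controllers into feasible points, and the second part does the reverse.

\medskip\noindent\textit{Part I.}
Fix $j\in\{0,1\}$ and omit this superscript. Take a controller for $X$ of level at most $g$, where $\gamma(X)<g\le3\kappa$, and a point $x^\circ\in X$. Put $\varrho=1/\psi_0\in(0,1)$ if $j=0$. If $j=1$, put $\varrho=1$; all terms involving initial states vanish in this case. Given an explained word, feed the controller with
\[
\tilde y_t=\hat y_t/\psi_t+(1-\varrho)a_t(x^\circ)
\]
and call its response $\tilde\nu_t$. Define $\nu(\hat y_{0:t})$ by rounding $\psi_t\tilde\nu_t$ towards zero to the grid $\mathbb Z/N$.

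Let $(x,\xi)$ explain $\hat y_{0:k}$ and put $\tilde x=\varrho x+(1-\varrho)x^\circ\in X$. Consider
\begin{align*}
r&\defeq\psi\,[\tilde y-a(\tilde x)-P*(\xi/\psi)]\\
&=[\hat y-a(x)-P*\xi]+(1-\varrho\psi)a(x)+[P*\xi-\psi\,(P*(\xi/\psi))] .
\end{align*}
Up to time $k$, the three terms are bounded by $3\kappa/N$, $\kappa/N$, and $\kappa/N$. Here, we use $|1-\varrho\psi_t|\le t/N$ for $j=0$, as well as~\eqref{eq:kappa} and~\eqref{eq:comm}. By~\eqref{eq:weight}, the sequence
\[
\tilde\xi\defeq\xi/\psi+P^\dagger*(r/\psi)
\]
satisfies $|\psi_t\tilde\xi_t-\xi_t|\le5\kappa^2/N$, and thus $|\tilde\xi_t|\le1$. Moreover, $\tilde y=a(\tilde x)+P*\tilde\xi$ up to time $k$. The controller has therefore seen an admissible measurement sequence. It follows that
\[
|b_k(\tilde x)+(R*\tilde\xi)_k+(U*\tilde\nu)_k|\le g
\qquad\text{and}\qquad |\tilde\nu_t|\le4\kappa^2\quad(t\le k).
\]
This gives~\eqref{eq:lp1}. Multiply the first inequality by $\psi_k$ and use
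\begin{align*}
|\psi_kb_k(\tilde x)-b_k(x)|&\le(\kappa+5\kappa^3)/N,\\
|\psi_k(R*\tilde\xi)_k-(R*\xi)_k|&\le(\kappa+5\kappa^3)/N,\\
|\psi_k(U*\tilde\nu)_k-(U*\nu)_k|&\le(4\kappa^3+\kappa)/N .
\end{align*}
The first line holds because $\psi_k(1-\varrho)\le5\kappa^2/N$, and the others follow from~\eqref{eq:comm}. The errors sum to at most $15\kappa^3/N$, which proves~\eqref{eq:lp2}. With Proposition~\ref{prop:zero}, we find $\Gamma'_N\le\gamma(X_0)$.

\medskip\noindent\textit{Part II.}
For $j\in\mathbb N$, window $j$ consists of the times $k\in\mathbb N$ with $(j-1)N\le k<(j+1)N$. Every time lies in exactly two windows, and their weights $\varphi^j_k$ sum to one. On window $j$, round $\varphi^jy$ to the grid and apply a minimizer to the resulting words. For $j=0$, use Program~$0$. For $j\ge1$, use Program~$1$, shifted in time by $(j-1)N$. Call the result $\nu^j$, extend it by zero, and apply $\nu=\sum_j\nu^j$.

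The words of window $j$ are explained by $(\varphi^j_0x_0,\varphi^j\xi)$, after the same shift. Indeed, $\varphi^j\xi$ vanishes before the window, and the errors due to rounding, to $(\varphi^j_k-\varphi^j_0)a_k(x_0)$, and to~\eqref{eq:comm} are each at most $\kappa/N$. If $k$ lies in window $j$, then~\eqref{eq:lp2} and the same estimates for $b$ and $R$ yield
\[
\big|\varphi^j_k\,[b_k(x_0)+(R*\xi)_k]+(U*\nu^j)_k\big|
\le\Gamma_N\psi^j_k+(15\kappa^3+2\kappa)/N .
\]
Since $\Gamma_N\le2\kappa$, the two windows containing $k$ contribute at most $\Gamma_N+51\kappa^3/N$ to $|z_k|$. If window $j$ has ended before time $k$, then $\varphi^j_k=0$, and~\eqref{eq:lp1} gives
\[
|\nu^j_t|\le4\kappa^2(k-t+5\kappa^2)/N\le20\kappa^4(1+k-t)/N .
\]
Each $t$ lies in two windows, so all ended windows together contribute at most $40\kappa^4|U|_*/N$. Finally, $51\kappa^3+40\kappa^5\le53\kappa^5$.
\qed

\begin{corollary}
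\label{cor:upper}
The value $\gamma(X_0)$ can be approximated up to $\varepsilon$ in space polynomial in $\kappa/\varepsilon$ and the input size. For a fixed regular plant, such an approximation and a controller of level at most $\gamma(X_0)+\varepsilon$ can be computed in time
\[
\exp\big(O(\varepsilon^{-1}\log\varepsilon^{-1})\big)\cdot\poly(\size(X_0)).
\]
\end{corollary}

\proof
Take $N=\lceil53\kappa^5/\varepsilon\rceil$. For a fixed plant, there are $N^{O(N)}$ explained words, and linear programs are solvable in polynomial time. For the space bound, note that each grid-restricted program is a finite game of at most $2N$ rounds. One player extends an explained word, the other answers with a grid vector satisfying~\eqref{eq:lp1}, and the payoff is the least $g$ for which~\eqref{eq:lp2} holds along the play. Legality and payoff are computable by linear programming. A depth-first search evaluates $\Gamma_N'$ in the stated space.
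\qed

\section{Information Sets as Memory}
\label{sec:memory}
This section builds a plant in which the noise can run a machine. The tape is stored in the information set. The controller carries a small debt, which it must be rid of whenever the machine accepts. The constraints allow it to write off this debt if the noise departs from the rules of the machine.

\subsection{Punch Machines}
A \emph{punch machine} of dimension $d$ is a finite directed multigraph with node set $Q$, a start node $q_0$, and an accepting node $q_+\neq q_0$ without outgoing edges. It operates four heads $p^1,\ldots,p^4\in\mathbb Z^d$, initially at the origin, and a set $\Pi\subseteq\mathbb Z^d$ of punched cells, initially empty. Its input is a set $O\subseteq\mathbb Z^d$. Every edge carries one of the following operations:
\begin{itemize}
\item $\idle$, which does nothing;
\item a move of one head by a positive or negative coordinate unit vector;
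\item $\punch$, which adds $p^1$ to $\Pi$;
\item $\test_2$, $\test_3$, or $\test_4$, which change nothing, but are enabled only if $p^2\notin\Pi$, $p^3\in O$, or $p^4\notin O$, respectively.
\end{itemize}
Operations other than tests are always enabled. Every node except $q_+$ is a \emph{choice node} or a \emph{coin node}. A coin node has exactly two outgoing edges, both labeled $\idle$.

A configuration consists of a node, the head positions, and $\Pi$. A \emph{run} is a finite, possibly empty, sequence of enabled steps from the initial configuration. The machine is \emph{$(m,T)$-bounded} on $O$, with $m\ge1$, if $O\subseteq\Omega\defeq\{0,\ldots,m\}^d$ and all runs have at most $T$ steps and keep the heads in $\Omega$.

In this case, reachable configurations $\chi$ have a value $\val(\chi)\in[0,1]$. It is $1$ at $q_+$ and the mean of the two successor values at a coin node. At a choice node, it is the largest value of an enabled successor, or $0$ if there is none. The value of the initial configuration is written $\val(O)$. We use the constants
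\begin{align}
\label{eq:const}
s=4d+10,\qquad \delta=\frac1{2dm^2},\qquad D=\frac{\delta^2}{100},\qquad
\Delta=\frac{D}{4(T+2)(s+2)} .
\end{align}

\subsection{The Plant of a Machine}
We identify a polynomial $f(j)=\alpha+\beta^\top j-\zeta\|j\|_2^2$ on $\mathbb R^d$ with its coefficient vector $(\alpha,\beta,\zeta)\in\mathbb R^{d+2}$. Then
\begin{align}
\label{eq:eval}
|f(j)|\le3dm^2\,|f|=\frac{3}{2\delta}\,|f|\qquad\text{for } |j|\le m .
\end{align}
A cell $i\in\Omega$ is represented by $F_i(j)\defeq1-\delta\|j-i\|_2^2$. These polynomials satisfy
\begin{align}
\label{eq:F}
F_i(i)=1,\qquad 0\le F_i(j)\le1-\delta\quad(j\in\Omega\setminus\{i\}),\qquad
|F_i(p+\cdot)|\le1\quad(p\in\Omega),
\end{align}
where the last inequality concerns the coefficient vector.

Let $\sigma=(f^1,f^2,f^3,f^4,\rho,\rho')\in\mathbb R^s$ consist of four polynomials and two scalars. Every operation $o$ defines a linear map $M_o$ on $\mathbb R^s$. If $o$ moves head $h$ by $e$, then $M_o$ replaces $f^h$ by $f^h(\cdot+e)$. All other polynomials are left unchanged. The new scalars are $(2f^1(0),0)$ if $o=\punch$ and $(0,0)$ otherwise. Since the shift is $(\alpha,\beta,\zeta)\mapsto(\alpha+\beta^\top e-\zeta,\,\beta-2\zeta e,\,\zeta)$, we have $|M_o|\le3$.

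\medskip\noindent\textbf{Dynamics.}
The control $u_k=(\lambda_k,c^2_k,c^3_k,c^4_k)$ consists of debts $\lambda_k\in\mathbb R^Q$ and three scalar estimates. The state is
\[
x_k=(\sigma_k,\sigma_{k-1},\lambda_{k-1})\qquad\text{with}\qquad\sigma_{k+1}=w_k .
\]
Thus, $A^2=0$, and the disturbance chooses $\sigma_{k+1}$ freely in the unit cube.

\medskip\noindent\textbf{Sensors.}
For every operation $o$, two identical vector sensors measure a residual,
\[
\eta^{o,\pm}_k=r^o_k+v^{o,\pm}_k,\qquad r^o_k\defeq\tfrac14(\sigma_k-M_o\sigma_{k-1}),\qquad |r^o_k|\le1 .
\]
One further scalar sensor reads only its own noise $\vartheta_k$. No measurement depends on the controls. The quantities
\[
\theta^o_k\defeq\tfrac12(v^{o,+}_k-v^{o,-}_k),\qquad
\tau^o_k\defeq\vartheta_k+\sum_{i=1}^s\theta^o_{k,i},\qquad
\pi^o_k\defeq s-\|\theta^o_k\|_1\ \ge0
\]
are known to the controller, and $\tau^o_k$ is linear in $v_k$. The two readings confine coordinate $i$ of $r^o_k$ to an interval of length $2(1-|\theta^o_{k,i}|)$. Hence,
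\begin{align}
\label{eq:half}
|r^o_k|\le\pi^o_k\qquad\text{for half the difference of two trajectories with equal }\eta_k .
\end{align}
In other words, maximal disagreement within a sensor pair forces the remaining uncertainty to evolve according to $M_o$.

\medskip\noindent\textbf{Constraints.}
The output $z_k$ lists $x_k$, $u_k$, and the following rows. An edge from a choice node $q$ to $q'$ whose operation $o$ is not a test contributes
\begin{align}
\label{eq:row1}
\big[\tau^o_k+\lambda_{k-1}(q)-\lambda_k(q')\big]/(s+1).
\end{align}
If instead $o=\test_h$, it contributes the two rows
\begin{align}
\label{eq:row2}
\big[\tau^o_k+\lambda_{k-1}(q)-\lambda_k(q')\pm(f^h_k(0)-c^h_k)\big]/(s+2).
\end{align}
A coin node $q$ with successors $q',q''$ contributes
\begin{align}
\label{eq:row3}
\big[\tau^\idle_k+\lambda_{k-1}(q)-\tfrac12(\lambda_k(q')+\lambda_k(q''))\big]/(s+1),
\end{align}
and the accepting node contributes
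\begin{align}
\label{eq:row4}
\vartheta_k+\lambda_k(q_+).
\end{align}
This plant is regular, with zero gains. It depends on the machine but not on $O$, $m$, or $T$.

\subsection{Two Ways of Supplying the Input}
The \emph{loaded instance} uses the plant above and encodes $O$ in the initial information set. Its polytope $X_0$ is defined as follows. The vectors $\sigma_0$ and $\sigma_{-1}$ lie in the unit cube. We have $\lambda_{-1}(q_0)=D/4$, and all other debts are zero. The polynomials in $\sigma_{-1}$ satisfy
\begin{align}
\label{eq:Z}
f^1=\tfrac{1+\delta}{2}f^2,\qquad
|f^3(j)|\le1-\delta\quad(j\in\Omega\setminus O),\qquad
|f^4(j)|\le1-\delta\quad(j\in O).
\end{align}

The \emph{reset instance} is defined for singleton inputs $O=\{i^\circ\}$. It has $X_0=\{0\}$ and encodes $O$ in the plant. We add a sensor pair with label $\reset$, whose residual is
\[
r^\reset_k\defeq\Big(\tfrac14\big(f^1_k-\tfrac{1+\delta}2f^2_k\big),\ \
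\tfrac14\big(f^3_k-\rho_kF_{i^\circ}\big),\ \
\tfrac\delta6\big(f^4_k(i^\circ)-(1-\delta)\rho'_k\big)\Big),
\]
padded with zeros to length $s$. By~\eqref{eq:eval} and~\eqref{eq:F}, $|r^\reset_k|\le1$. The quantities $\tau^\reset_k$ and $\pi^\reset_k$ are defined as before, and~\eqref{eq:half} applies. We also add the row
\begin{align}
\label{eq:row5}
\big[\tau^\reset_k+\tfrac D4\vartheta_k-\lambda_k(q_0)\big]/(s+1).
\end{align}

A \emph{ticket} at time $k$ is a run together with a start time $t_0\le k$, such that its operations $o_t$ are indexed by $t=t_0+1,\ldots,k$. In the loaded instance, we require $t_0=-1$ and put $\pi^\reset_{-1}=0$. In the reset instance, any $t_0\ge0$ is allowed. The \emph{cost} of the ticket is
\[
\pi^\reset_{t_0}+\sum_{t=t_0+1}^k\pi^{o_t}_t .
\]
It is a function of the measurements up to time $k$.

\subsection{Failed Tests Reveal Information}
Given $\eta_0,\ldots,\eta_k$, the possible values of $f^h_k(0)$ form a closed subinterval of $[-1,1]$. Let $\rad^h_k$ be half its length.

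\begin{lemma}
\label{lem:fail}
Let the machine be $(m,T)$-bounded on $O$. Suppose that a ticket at time $k-1$ ends in a configuration in which $\test_h$ is not enabled, and that its cost plus $\pi^{\test_h}_k$ is at most $D$. Then $\rad^h_k\le1-D$.
\end{lemma}

\proof
Let $(\sigma_t)$ be half the difference of two trajectories that produce the given measurements. It lies in the unit cube, and we have to show $|f^h_k(0)|\le1-D$. Put $o_k=\test_h$, let $p^l_t$ be the head positions along the ticket, with $p^l_k=p^l_{k-1}$, and define
\[
\bar f^l_t(j)\defeq f^l_t(j-p^l_t),\qquad \omega\defeq6D/\delta=0.06\,\delta .
\]
If $\sigma_t=M_{o_t}\sigma_{t-1}$ held exactly, we would have $\bar f^l_t=\bar f^l_{t-1}$. By~\eqref{eq:half}, this equation holds up to $4\pi^{o_t}_t$. Thus,~\eqref{eq:eval} gives
\begin{align}
\label{eq:drift}
|\bar f^l_t(j)-\bar f^l_{t_0}(j)|\le\omega\qquad(j\in\Omega,\ \ t_0\le t\le k,\ \ 1\le l\le4).
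\end{align}
At the start time, we have
\begin{align}
\label{eq:start}
\begin{array}{ll}
|\bar f^1_{t_0}(j)-\frac{1+\delta}2\bar f^2_{t_0}(j)|\le\omega\quad&(j\in\Omega),\\[3pt]
|\bar f^3_{t_0}(j)|\le1-\delta+\omega&(j\in\Omega\setminus O),\\[3pt]
|\bar f^4_{t_0}(j)|\le1-\delta+\omega&(j\in O).
\end{array}
\end{align}
For the loaded instance, this holds because~\eqref{eq:Z} defines a symmetric convex set. For the reset instance, it follows from $|r^\reset_{t_0}|\le D$,~\eqref{eq:eval}, and~\eqref{eq:F}.

Let $j=p^h_k$, so that $f^h_k(0)=\bar f^h_k(j)$. If $h\in\{3,4\}$, then~\eqref{eq:drift} and~\eqref{eq:start} yield $|\bar f^h_k(j)|\le1-\delta+2\omega\le1-D$. If $h=2$, the cell $j$ was punched at some time $t$ of the ticket. Then $|\rho_t-2\bar f^1_{t-1}(j)|\le4D$ and $|\rho_t|\le1$, so that $|\bar f^1_{t_0}(j)|\le\frac12+2D+\omega$. Using~\eqref{eq:start},~\eqref{eq:drift}, $\delta\le\frac12$, and $4D\le\omega$, we conclude that
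\[
|\bar f^2_k(j)|\le\frac{1+4D+4\omega}{1+\delta}+\omega\le1-\tfrac23\delta+6\omega\le1-D .
\]
This covers all three tests.
\qed

\subsection{The Simulation Theorem}

\begin{theorem}
\label{thm:sim}
Let a punch machine be $(m,T)$-bounded on $O$. The following statements hold for the loaded instance and, if $O$ is a singleton, for the reset instance.
\begin{enumerate}
\item If $\val(O)\le3/4$, there is a controller of level at most $1$.
\item If $\val(O)=1$, every controller has level at least $1+\Delta$, even if only the times $k\le T+1$ are counted.
\end{enumerate}
\end{theorem}

\proof
Part I constructs a controller that copes with all admissible noise. Part II constructs noise that defeats any given controller.

\medskip\noindent\textit{Part I.}
Let $\val(O)\le3/4$. The \emph{worth} of a ticket ending in the configuration $\chi$ is $D(1-\val(\chi))$ minus its cost. Let $\Lambda_k(q)$ be the maximum of zero and the worths of the finitely many tickets at time $k$ that end at the node $q$. Then $0\le\Lambda_k(q)\le D$ and $\Lambda_k(q_+)=0$. Let $\varsigma_k=1$ if $\vartheta_k\ge0$ and $\varsigma_k=-1$ otherwise. The controller chooses
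\[
\lambda_k=\varsigma_k\Lambda_k
\]
and takes $c^h_k$ to be the midpoint of the possible values of $f^h_k(0)$. It is causal, and $|\lambda_{k-1}(q)|\le\Lambda_{k-1}(q)$ for all $k\ge0$. For $k=0$ in the loaded instance, this holds because the empty run has worth at least $D/4$.

With the notation of the rows~\eqref{eq:row1},~\eqref{eq:row2},~\eqref{eq:row3}, and~\eqref{eq:row5}, we claim that
\begin{align}
\label{eq:i1}
\Lambda_{k-1}(q)-\pi^o_k&\le\Lambda_k(q'),\\
\label{eq:i2}
\Lambda_{k-1}(q)-\pi^o_k+\rad^h_k-1&\le\Lambda_k(q'),\\
\label{eq:i3}
\Lambda_{k-1}(q)-\pi^\idle_k&\le\tfrac12(\Lambda_k(q')+\Lambda_k(q'')),\\
\label{eq:i5}
D/4-\pi^\reset_k&\le\Lambda_k(q_0).
\end{align}
Inequality~\eqref{eq:i5} follows from the empty run started at time $k$. The others are trivial if $\Lambda_{k-1}(q)\le\pi^o_k$, with $o=\idle$ in~\eqref{eq:i3}. Otherwise, take a ticket that attains $\Lambda_{k-1}(q)$. Its cost plus $\pi^o_k$ is less than $D$. Extending it by an enabled step adds $\pi^o_k$ to its cost. At a choice node, such a step does not increase $\val$. This proves~\eqref{eq:i1}, and also~\eqref{eq:i2} if the test is enabled. At a coin node, the mean of $\val$ over the two extensions is unchanged, which proves~\eqref{eq:i3}. If the test in~\eqref{eq:i2} is not enabled, Lemma~\ref{lem:fail} shows that the left side is nonpositive. The claim follows.

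Next, note that
\[
-s\le\varsigma_k\tau^o_k\le s+1-\pi^o_k
\qquad\text{and}\qquad |f^h_k(0)-c^h_k|\le\rad^h_k\le1 .
\]
Multiply the rows~\eqref{eq:row1}--\eqref{eq:row3} and~\eqref{eq:row5} by $\varsigma_k$. By~\eqref{eq:i1}--\eqref{eq:i5}, the results are at most $1$. Their numerators are at least $-s-2D$, or $-s-1-2D$ for tests, so the results are also at least $-1$. Row~\eqref{eq:row4} equals $\vartheta_k$, and $|x_k|,|u_k|\le1$. Thus, the level is at most $1$.

\medskip\noindent\textit{Part II.}
Let $\val(O)=1$, and let a controller guarantee $|z_k|\le1+\varepsilon$ for $k\le T+1$, where $\varepsilon\ge0$. We say that the measurement at time $k$ \emph{announces} the label $o$ if $\vartheta_k=1$, all entries of $\eta^{o,+}_k$ are $1$, all entries of $\eta^{o,-}_k$ are $-1$, and all other readings are zero. As all residuals have norm at most one, a trajectory can produce this measurement if and only if $r^o_k=0$. In that case, $\tau^o_k=s+1$.

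Put $t_0=-1$ in the loaded instance. In the reset instance, put $t_0=1$, let $\eta_0=0$, and announce $\reset$ at time $1$. After time $t_0$, announce the operations of a run that visits only configurations of value $1$. At a choice node, take any enabled successor of value $1$. At a coin node, both successors have value $1$. There, announce $\idle$, observe the controller's answer $\lambda_k$, and continue from the successor with the larger debt. The run reaches $q_+$ within $T$ steps. All of these measurements are produced by the trajectory $\sigma\equiv0$.

Let $\ell_k$ be the entry of $\lambda_k$ at the node reached at time $k$. The definition of $X_0$, or row~\eqref{eq:row5}, gives $\ell_{t_0}\ge D/4-(s+1)\varepsilon$. We claim that every step satisfies
\begin{align}
\label{eq:debt}
\ell_k\ge\ell_{k-1}-(s+2)\varepsilon .
\end{align}
For steps other than tests, this follows from~\eqref{eq:row1} and~\eqref{eq:row3}.

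Suppose that the step at time $k$ is $\test_h$ at the cell $i$. We construct a further trajectory with the same measurements up to time $k$. In $\sigma_{t_0}$, let $f^h=F_i$, let the other two of $f^2,f^3,f^4$ vanish, and let $f^1=\frac{1+\delta}2f^2$. The scalars are zero, except that in the reset instance we take $\rho=1$ if $h=3$ and $\rho'=F_i(i^\circ)/(1-\delta)$ if $h=4$. The test is enabled, so~\eqref{eq:F} shows that $\sigma_{t_0}$ lies in the unit cube and satisfies~\eqref{eq:Z} or $r^\reset_{t_0}=0$, respectively.

Continue by $\sigma_t=M_{o_t}\sigma_{t-1}$ for $t_0<t\le k$. By~\eqref{eq:F}, all polynomial coefficients remain in $[-1,1]$. A nonzero scalar arises only if $h=2$ and a cell $j$ is punched. Since the test is enabled, $j\neq i$, and so
\[
0\le\rho_t=(1+\delta)F_i(j)\le1-\delta^2 .
\]
Therefore, both $\sigma$ and $-\sigma$ are admissible and produce the announced measurements up to time $k$. They receive the same controls and have $f^h_k(0)=1$ and $f^h_k(0)=-1$. Evaluate~\eqref{eq:row2} with the plus sign on $\sigma$ and with the minus sign on $-\sigma$. In the mean of the two, $c^h_k$ cancels, which leaves
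\[
s+2+\ell_{k-1}-\ell_k\le(s+2)(1+\varepsilon).
\]
This is~\eqref{eq:debt}. When $q_+$ is reached, row~\eqref{eq:row4} gives $\ell_k\le\varepsilon$. Summing up, $D/4\le(T+2)(s+2)\varepsilon$, that is, $\varepsilon\ge\Delta$.
\qed

\section{The Complexity of Dual Control}
\label{sec:complexity}
It remains to program the machines. The essential point is that $1/\Delta=1600\,d^2m^4(T+2)(s+2)$ is only polynomial in their running time and tape size.

\subsection{Interactive Proofs on Punch Machines}
We use Shamir's theorem~\cite{Shamir}, whose protocol has public coins and perfect completeness, in the following form. For every language in PSPACE, there is a Turing machine with choice states and fair coin states that halts in polynomial time on all paths. Its maximal acceptance probability, for choices that may depend on all earlier coins, is $1$ on words of the language and at most $1/2$ on other words.

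\begin{lemma}
\label{lem:program}
Let $\mathcal L\subseteq\{0,1\}^*$ be in PSPACE. Encode a word $\mathsf a=\mathsf a_0\cdots\mathsf a_{\ell-1}$ by $O=\{2j\mid\mathsf a_j=1\}\cup\{2\ell+1\}$. There is a punch machine of dimension one that is $(m,T)$-bounded on these inputs, with $m$ and $T$ polynomials in $\ell$, and satisfies $\val(O)=1$ if $\mathsf a\in\mathcal L$ and $\val(O)\le1/2$ otherwise. For unary languages, the same holds with $1^\ell$ encoded by $O=\{\ell\}$.
\end{lemma}

\proof
If heads $3$ and $4$ move together, exactly one of $\test_3$ and $\test_4$ is enabled. Hence, the machine can read the indicator function of $O$ and detect the end of the input.

Heads $1$ and $2$ implement a queue of bits. If the $j$-th appended bit is $\beta$, with $j$ counted from zero, head $1$ punches cell $2j+1-\beta$ and advances to $2j+2$. To remove this bit later, the machine chooses $\beta'\in\{0,1\}$, executes $\test_2$ at cell $2j+\beta'$, and advances head $2$ to $2j+2$. The test is enabled precisely if $\beta'=\beta$. A wrong choice has value zero and does not affect the maximum.

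The machine first copies its input to the queue. It then simulates a one-tape version of Shamir's machine in the usual way: the tape contents, a head marker, and a delimiter are kept in the queue, which is rotated a bounded number of times per simulated step. Choice and coin states become choice and coin nodes. An empty queue is never read, and all runs have polynomial length.
\qed

\subsection{Online Control of a Fixed Plant}
In receding horizon dual control, the plant is fixed, and the current information set is the input of the online optimization.

\begin{theorem}
\label{thm:online}
There is a regular plant with $A^2=0$ whose gap problem, with inputs $X_0$ and $1/\varepsilon$ in unary, is PSPACE-complete. There is also such a plant for which the following task is PSPACE-hard: given $X_0$ with $\gamma(X_0)\le1$, a possible measurement $\eta_0$, and $1/\varepsilon$ in unary, return the first input $\mu_0(\eta_0)$ of some controller of level at most $1+\varepsilon$.
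\end{theorem}

\proof
Membership follows from Corollary~\ref{cor:upper}, as $\kappa$ is a constant. Apply Lemma~\ref{lem:program} to a PSPACE-complete language $\mathcal L$ and take the loaded instance with $\varepsilon=\Delta$. Its plant is fixed, while $X_0$ and the unary integer $1/\Delta$ are computable in polynomial time. Theorem~\ref{thm:sim} proves hardness.

For the second statement, let $q_0$ be a coin node whose two distinct successors start the machines for $\mathcal L$ and for its complement. One successor, $q'$, has value $1$, and the other, $q''$, has value at most $1/2$. Hence, $\val(O)\le3/4$ and $\gamma(X_0)\le1$. Let $\eta_0$ announce $\idle$, and take any controller of level at most $1+\Delta$. The argument for~\eqref{eq:debt}, applied to a run that continues from $q'$, gives $\lambda_0(q')\le T(s+2)\Delta$. Row~\eqref{eq:row3} gives
\[
\tfrac12(\lambda_0(q')+\lambda_0(q''))\ge D/4-(s+1)\Delta>T(s+2)\Delta .
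\]
Thus, $\lambda_0(q'')>\lambda_0(q')$. Comparing two coordinates of the first input decides $\mathcal L$.
\qed

\noindent
Because the plant is fixed, unlimited offline computation does not remove this difficulty. Boolean circuits of polynomial size for the second task would imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

\subsection{Offline Design in Fixed Dimension}
The next theorem shows that the hardness does not rely on a complicated initial set.

\begin{theorem}
\label{thm:offline}
The gap problem for regular plants, with all data in binary, is EXPSPACE-complete. It remains so for $X_0=\{0\}$ and a family of plants of fixed dimensions with $A^2=0$ and all matrix entries in $[-1,1]$. Moreover, there is an $\alpha>0$ such that no algorithm solves it on this family in space $\varepsilon^{-\alpha}$ times a polynomial in the input size.
\end{theorem}

\proof
Membership follows from Corollary~\ref{cor:upper} and the bound on $\kappa$. By padding, $\mathrm{SPACE}(2^\ell)$ contains an EXPSPACE-complete language. By the space hierarchy theorem, it also contains a language outside $\mathrm{SPACE}(2^{\ell/2})$. Let $\mathcal L$ be their tagged union, which has both properties.

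For a word $\mathsf a$ of length $\ell$, let $i^\circ\in[2^\ell,2^{\ell+1})$ have the binary expansion $1\mathsf a$. The unary language $\{1^{i^\circ}\mid\mathsf a\in\mathcal L\}$ is in PSPACE. Take its machine from Lemma~\ref{lem:program} and the reset instance for $O=\{i^\circ\}$. The dimensions of this plant depend only on the machine, and its entries lie in $[-1,1]$. Since $m$ and $T$ are polynomials in $i^\circ$, the entries and $\varepsilon=\Delta$ have $O(\ell)$ bits and are computable in time $\poly(\ell)$. Theorem~\ref{thm:sim} proves hardness.

Finally, $1/\Delta\le2^{c\ell}$ for a constant $c$ and all $\ell\ge1$. For $\alpha=1/(4c)$, an algorithm with the stated space bound would place $\mathcal L$ in $\mathrm{SPACE}(2^{\ell/2})$, a contradiction.
\qed

\subsection{The Optimal Exponent}
The exponential time hypothesis states that 3-SAT requires time exponential in the number of variables. By the sparsification lemma~\cite{IPZ}, it implies that formulas with at most $\ell$ variables and at most $\ell$ clauses cannot be decided in time $2^{o(\ell)}$.

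\begin{theorem}
\label{thm:eth}
Assume the exponential time hypothesis. For every $\alpha\in(0,1)$, there is a regular plant with $A^2=0$ whose gap problem cannot be solved in time $\exp(O(\varepsilon^{-\alpha}))\cdot\poly(\size(X_0))$.
\end{theorem}

\proof
Fix $d\ge3$ with $\alpha(1+5/(d-2))<1$. For a formula as above, let $m=\lceil c\,\ell^{1/(d-2)}\rceil$, where $c$ is a large integer depending only on $d$. Call the points of $\{0,\ldots,m\}^{d-1}$ sites. Give each variable its own site $i$, and represent its two literals by the cells $(i,0)$ and $(i,1)$. We use the following finite instruction set, with a flag that is initially down.
\begin{itemize}
\item \emph{Move:} move heads $1$ and $2$ by the same signed coordinate unit vector.
\item \emph{Assign:} starting at $(i,0)$, punch either $(i,0)$ or $(i,1)$, and return to $(i,0)$.
\item \emph{Literal:} either do nothing, or execute $\test_2$ and raise the flag.
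\item \emph{Clause:} stop without accepting if the flag is down, and lower it otherwise.
\item \emph{Accept:} go to $q_+$.
\end{itemize}
The program of the formula first visits and assigns every variable. For each clause, it then visits the cells of its literals, executes \emph{Literal} at each, and executes \emph{Clause}. It ends with \emph{Accept}. The unpunched literals form a truth assignment, so an accepting execution exists if and only if the formula is satisfiable.

The program has length $O(\ell m)$, with a constant depending only on $d$. For large $c$, this is less than the number of sites. Lay the program out along a path of adjacent sites that starts at the origin and visits each site once. Above each used site, let a constant number of bits of the indicator function of $O$ encode the instruction and the direction to the next site. A punch machine without coin nodes, depending only on $d$, reads these bits with heads $3$ and $4$ and executes the program. It is $(m,T)$-bounded with $T=O(\ell m)$, and its value is $1$ or $0$ according to satisfiability.

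In the loaded instance, the plant is fixed, $X_0$ is computable in time $\poly(\ell)$, and
\[
1/\Delta=O(m^4T)=O\big(\ell^{\,1+5/(d-2)}\big).
\]
By Theorem~\ref{thm:sim}, an algorithm with the stated running time would decide the formula in time $2^{o(\ell)}$.
\qed

\subsection{Box Constraints}
The model in~\cite{Houska} has separate sets $\mathbb X,\mathbb U,\mathbb W,\mathbb V$ for states, controls, disturbances, and measurement errors. The lower bounds transfer to it.

\begin{corollary}
The hardness statements and lower bounds of Theorems~\ref{thm:online}--\ref{thm:eth} hold for systems $x_{k+1}=Ax_k+Bu_k+w_k$, $\eta_k=Cx_k$, where $A$ is nilpotent, $\mathbb W$ is a possibly degenerate box, $\mathbb V=\{0\}$, and $\mathbb X$ and $\mathbb U$ are unit cubes whose common scaling is the level. In Theorem~\ref{thm:offline}, the initial set becomes a fixed box.
\end{corollary}

\proof
Take $(x_k,v_k,z_{k-1})$ as the new state and $(Ew_k,v_{k+1},0)$ as the new disturbance. The latter ranges over a box, since $E$ is a coordinate embedding in our plants. The new state matrix is block triangular with nilpotent diagonal blocks. The initial set is the product of $X_0$, a unit cube, and $\{0\}$. The measurements are unchanged. Since $z_k$ contains $x_k$ and $u_k$, the new level of any controller is the maximum of $1$ and its old level.
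\qed

\section{Conclusions}
\label{sec:conclusions}
For regular plants, intrinsic separation leads to a complete convex method: the linear programs of Theorem~\ref{thm:upper} approach the best nonlinear output-feedback controller with a certified error. It does not lead to an efficient one, unless $\mathrm P=\mathrm{PSPACE}$. Estimation and state feedback are tractable for every fixed plant, but Theorem~\ref{thm:online} exhibits a plant for which their combination is PSPACE-complete. Theorem~\ref{thm:offline} gives an unconditional lower bound for offline design. Under the exponential time hypothesis, Theorem~\ref{thm:eth} shows that no choice of polytopic templates, and no other algorithm, can lower the power of $1/\varepsilon$ in the exponent for all plants.

These are worst-case statements. The dimensions of the hard plants are fixed but large, and nothing is claimed about hardness for two or three states. The lower bounds use either constraints that involve sensor readings or, after the last transformation, exact partial measurements. Whether they persist if every sensor has independent noise and only states and controls are constrained remains open.

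\end{document}
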